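\documentclass[12pt,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\LL{\mathcal{L}}
\def\R{\mathcal{R}}
\def\Sp{\mathcal{S}}
\def\md{\mathcal{M}}
\def\V{\mathbb{V}}
\def\U{\mathbb{U}}
\def\HH{\mathbb{H}}
\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\d{\,{\rm d}}
\def\eps{\varepsilon}
\def\wstar{\stackrel{*}{\rightharpoonup}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Sharp weak continuity for radiative transfer]{Sharp weak continuity of the parameter-to-solution map in stationary radiative transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the solution of the stationary radiative transfer equation behaves under weak convergence of the absorption and scattering rates. The rates and the data are only assumed to be integrable. If the rates converge in the sense of measures to integrable limits, then the solutions converge weakly if and only if they converge strongly, and this happens if and only if a quantity measuring the self-shielding of the medium vanishes on small scales. In particular, the parameter-to-solution map is weak-to-strong continuous on the whole positive cone of $L^1$, and Tikhonov regularization is well-posed without upper bounds on the parameters. For bounded rates and data in a convex domain, we also determine the optimal modulus of continuity from $H^{-1/2}$ to $L^2$. It is $t$ for the absorption rate and $t\sqrt{\log(1/t)}$ for the scattering rate.
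\end{abstract}

\maketitle

\section{Introduction}

The density $\phi(r,s)$ of particles at a position $r\in\R\subset\RR^d$ with direction $s\in\Sp=\mathbb{S}^{d-1}$ in an isotropically scattering medium obeys the stationary radiative transfer equation
\begin{align}\label{eq:rte}
s\cdot\nabla \phi(r,s) + \mu(r) \phi(r,s) = \sigma(r) \Big( \int_\Sp \phi(r,s')\d s' - \phi(r,s)\Big) + f(r,s).
\end{align}
Here $\mu$ and $\sigma$ are the absorption and scattering rates, $f$ is a source, and the measure on $\Sp$ has total mass one. With $n$ denoting the outer normal, the inflow is prescribed by
\begin{align}\label{eq:bc}
 \phi(r,s)=g(r,s) \qquad\text{for } r\in\partial\R,\ s\cdot n(r)<0.
\end{align}
We write $S(\mu,\sigma)=\phi$ for the parameter-to-solution map. In optical tomography \cite{Arridge99}, one tries to recover $\mu$ and $\sigma$ from a measurement $\md$ of the outflow $B\phi=\int_{s\cdot n>0}\phi\; s\cdot n\d s$, for instance by minimizing the Tikhonov functional
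\begin{align}\label{eq:tikhonov}
 J(\mu,\sigma)=\| BS(\mu,\sigma)- \md\|_{L^q(\partial\R)}^q  + \alpha \|\mu-\mu_0\|^p_{L^p(\R)} + \alpha \|\sigma-\sigma_0\|^p_{L^p(\R)}.
\end{align}
Minimizing sequences are a priori only weakly compact, so one has to know how $S$ acts on weakly convergent sequences.

The basic result is due to Egger and Schlottbom \cite[Theorem~3.2]{ES13}. For $1<p,q<\infty$, and on sets of nonnegative parameters with a common pointwise upper bound, weak convergence of the parameters in $L^p$ implies weak convergence of $\phi$ and $s\cdot\nabla\phi$ in $L^q$. Their proof rests on the averaging lemma of Golse, Lions, Perthame, and Sentis \cite{GLPS88}.

Let us recall some related work. Dumas and Golse \cite{DG00} had used velocity averaging to justify the averaging of cross sections in composite media, and we regard qualitative convergence for uniformly bounded parameters as known. Rates for random media were obtained by Bal and Jing \cite{BJ10}. Bardos and Hutridurga \cite{BH16} combined the $H^{-1/2}$ norm of the scattering rate with the regularity of velocity averages in a diffusion limit. The same norm enters the stability estimates for the inverse problem in \cite{BalJol08}; for recent instability estimates in classes of smooth parameters see \cite{Bal26,DFRV26}. For media of very high contrast the situation is different: the limit for small periodic absorbing holes is not an equation of the form \eqref{eq:rte}; see \cite{BCG10}.

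The purpose of this paper is to find out exactly when, and how fast, the solutions converge. Our first main result, Theorem~\ref{thm:main}, concerns nonnegative parameters $\mu_k,\sigma_k\in L^1(\R)$ which converge to $\mu,\sigma\in L^1(\R)$ merely in the sense of measures. With $a_k=\mu_k+\sigma_k$, we show that $S(\mu_k,\sigma_k)$ converges to $S(\mu,\sigma)$ for all data if and only if
\begin{align}\label{eq:NS}
 \lim_{\delta\to0}\ \limsup_{k\to\infty}\int_{\R\times\Sp} a_k(r)\,\min\Big\{1,\int_{-\delta}^{\delta}a_k(r+ts)\d t\Big\}\d(r,s)=0,
\end{align}
and that the convergence is then strong. Condition \eqref{eq:NS} says that only a negligible part of the material lies in the shadow of material close to it. It holds for every weakly convergent sequence in $L^1$, and also for many sequences which concentrate on sets of vanishing volume. Compared with \cite{ES13}, the upper bounds are thus removed, the endpoints $p=1$ and $q=1$ are included, the conclusion is stronger, and the hypothesis is also necessary.

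Our second main result, Theorem~\ref{thm:modulus}, is quantitative. For bounded parameters and data in a convex domain we prove that
\begin{align*}
 \|S(\mu,\sigma)-S(\tilde\mu,\tilde\sigma)\|_{L^2}\le C\Big(\|\mu-\tilde\mu\|_{H^{-1/2}}+\omega\big(\|\sigma-\tilde\sigma\|_{H^{-1/2}}\big)\Big),
\end{align*}
where $\omega(t)=t\sqrt{\log(e+1/t)}$. No smoothness, periodicity, or randomness of the parameters is required. Theorem~\ref{thm:sharp} shows that both terms are optimal, including the logarithm. To our knowledge, neither the criterion \eqref{eq:NS} nor this modulus has appeared before.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation and constructs solutions for integrable parameters. The main results are proved in Section~\ref{sec:properties} and applied to the functional \eqref{eq:tikhonov} in Section~\ref{sec:OC}. Section~\ref{sec:examples} illustrates \eqref{eq:NS} by two examples, and a brief summary closes the paper.

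\section{Preliminaries}\label{sec:prelim}

The first two of the following assumptions are always in force. The third is used only where it is stated.
\begin{enumerate}\itemsep1ex
\item[(A1)] $\R\subset\RR^d$, $d\ge2$, is a bounded Lipschitz domain.
\item[(A2)] $\mu,\sigma\in L^1(\R)$ are nonnegative.
\item[(A3)] $\mu,\sigma\le M$ a.e.\ in $\R$, with a fixed constant $M>0$.
\end{enumerate}
Parameters are extended by zero to $\RR^d$, and we put $a=\mu+\sigma$. Let $\D=\R\times\Sp$ and $\Gamma_\pm=\{(r,s)\in\partial\R\times\Sp:\pm s\cdot n(r)>0\}$. All integrals and norms on $\Gamma_\pm$ refer to the finite measure $|s\cdot n|\d(r,s)$. For $1\le q\le\infty$ we use the space
\begin{align*}
 \V^q=\{v\in L^q(\D): s\cdot\nabla v\in L^q(\D),\ v|_{\Gamma_-}\in L^q(\Gamma_-)\}
\end{align*}
with its natural norm, and the operators
\begin{align*}
 \A v=s\cdot\nabla v,\qquad \Theta v=\int_\Sp v(\cdot,s)\d s,\qquad \C(\mu,\sigma)v=\mu v+\sigma(v-\Theta v).
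\end{align*}

Most of our arguments take place along straight lines. Fix $\varrho$ such that $|r|<\varrho$ on $\overline\R$. The compact set $\LL=\{(y,s):s\in\Sp,\ y\cdot s=0,\ |y|\le\varrho\}$, with the measure ${\rm d}y\d s$, parametrizes the lines $t\mapsto y+ts$. We denote by $Xv(y,s)=\int_\RR v(y+ts,s)\d t$ the X-ray transform of a function on $\D$, extended by zero.

Let $\ell(r,s)=\inf\{t>0:r+ts\notin\R\}$. For $z=(r,s)\in\Gamma_-$, the restriction of $v$ to the \emph{chord} starting at $z$ is $v_z(t)=v(r+ts,s)$, $0<t<\ell(z)$. By the area formula, almost every line meets $\R$ in finitely many chords, and integration over $\Gamma_-$ or $\Gamma_+$ amounts to summing over the chords of a line and then integrating over $\LL$. In particular, the map from the initial point to the end point of a chord preserves measure, and
\begin{align*}
 \int_\D v=\int_\LL Xv=\int_{\Gamma_-}\int_0^{\ell(z)}v_z(t)\d t .
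\end{align*}
Functions in $\V^q$ are absolutely continuous on almost every chord. The trace operator $\V^q\to L^q(\Gamma_+)$ and the operator $B:L^q(\Gamma_+)\to L^q(\partial\R)$ are bounded.

Let $\U$ be the space of measurable functions $v$ on $\D$ with $v_z\in C[0,\ell(z)]$ for a.e.\ $z$. We set
\begin{align*}
 v^*(z)=\max_t|v_z(t)|,\qquad [v]=\int_{\Gamma_-}\min\{1,v^*\}.
\end{align*}
Then $[v-w]$ is a complete metric on $\U$. Convergence in $\U$ implies convergence in measure on $\D$ and on $\Gamma_+$.

For $b\in L^1(\D)$, the \emph{optical depth} $\tau[b]\in\U$ is given by $\tau[b]_z(t)=\int_0^t b_z$. For $h\in L^1(\D)$ and $g\in L^1(\Gamma_-)$, the solution $\psi=T_a(h,g)\in\V^1$ of $\A\psi+a\psi=h$, $\psi|_{\Gamma_-}=g$, is
\begin{align}\label{eq:T}
 \psi_z(t)=e^{-\tau[a]_z(t)}\Big(g(z)+\int_0^te^{\tau[a]_z(t')}h_z(t')\d t'\Big).
\end{align}
Integrating $|\psi_z|'+a_z|\psi_z|\le|h_z|$ gives
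\begin{align}\label{eq:Tbound}
 \max\Big\{\psi^*(z),\int_0^{\ell(z)}a_z|\psi_z|\d t\Big\}\le|g(z)|+\int_0^{\ell(z)}|h_z|\d t .
\end{align}
For bounded parameters we use the following known result; see \cite{ESLp} and \cite[Theorem~2.4]{ES13}. It is stated there for $d=3$. The proof, a contraction argument in $L^1$ and $L^\infty$ followed by interpolation, is the same in every dimension.

\begin{theorem}\label{thm:bounded}
Let (A1)--(A3) hold and $1\le q\le\infty$. For $f\in L^q(\D)$ and $g\in L^q(\Gamma_-)$, problem \eqref{eq:rte}--\eqref{eq:bc} has exactly one solution $\phi\in\V^q$, and $\|\phi\|_{\V^q}\le C(\|f\|_{L^q(\D)}+\|g\|_{L^q(\Gamma_-)})$ with $C=C(\R,M,q)$.
\end{theorem}

Without (A3) we need a substitute for this estimate. We call $\phi$ a \emph{strong solution} if $\phi\in\V^1$, $a\phi\in L^1(\D)$, and \eqref{eq:rte}--\eqref{eq:bc} hold almost everywhere. The next proof adapts the truncation method of Boccardo and Gallou\"et \cite{BG89} for elliptic equations with integrable data.

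\begin{lemma}\label{lem:stability}
Let $\phi$ be a strong solution and $N=\|f\|_{L^1(\D)}+\|g\|_{L^1(\Gamma_-)}$. Then
\begin{align}\label{eq:stability}
 \|\phi\|_{L^1(\Gamma_+)}\le N\qquad\text{and}\qquad[\phi]\le 3N+\big(2N\|\sigma\|_{L^1(\R)}\big)^{1/2}.
\end{align}
In particular, strong solutions are unique.
\end{lemma}
\begin{proof}
The first bound follows by integrating $\A|\phi|+a|\phi|\le\sigma\Theta|\phi|+|f|$ over $\D$. For the second, let $\beta(t)=\max\{-2,\min\{t,2\}\}$ and
\begin{align*}
 P=(\phi-\Theta\phi)\big(\beta(\phi)-\beta(\Theta\phi)\big)\ge0 .
\end{align*}
We multiply \eqref{eq:rte} by $\beta(\phi)$ and integrate. Since $0\le\int_0^t\beta\le2|t|$, $\mu\phi\beta(\phi)\ge0$, and $\int_\Sp(\phi-\Theta\phi)\beta(\Theta\phi)\d s=0$, we obtain $\int_\D\sigma P\le2N$.

Consider a point where $|\phi|<1$. If $|\Theta\phi|\le2$, then $P=|\phi-\Theta\phi|^2$, and otherwise $P\ge|\phi-\Theta\phi|$. In both cases $|\phi-\Theta\phi|\le P+\sqrt P$. The absorption term has a favorable sign, so the chain rule yields
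\begin{align*}
 \A\min\{1,|\phi|\}\le|f|+\sigma P+\sigma\sqrt P\qquad\text{a.e. in }\D.
\end{align*}
Integration along chords gives $[\phi]\le N+\int_\D\sigma P+\int_\D\sigma\sqrt P$. It remains to apply the Cauchy--Schwarz inequality to the last term.
\end{proof}

\begin{theorem}\label{thm:existence}
Let (A1)--(A2) hold.
\begin{enumerate}
\item[(a)] If $|f|\le K\mu$ and $|g|\le K$ for a constant $K$, then there is a strong solution, and $|\phi|\le K$. If in addition $f,g\ge0$, then $\phi\ge T_a(0,g)\ge0$.
\item[(b)] The data $(f,g)$ which admit a strong solution form a dense subspace of $L^1(\D)\times L^1(\Gamma_-)$. The map $(f,g)\mapsto\phi$ has a unique continuous extension $L^1(\D)\times L^1(\Gamma_-)\to\U$. This extension is linear and satisfies \eqref{eq:stability}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $f,g\ge0$. The iterates $\phi^0=0$, $\phi^{j+1}=T_a(\sigma\Theta\phi^j+f,g)$ increase, and they are bounded by $K$ because $T_a(Ka,K)=K$. Their limit is a strong solution with the stated bounds. General data are split into positive and negative parts.

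(b) Let $|f|,|g|\le K$ and $0<\eta\le1$. By (a), there is a strong solution $\phi_\eta$ for the parameters $(\mu+\eta,\sigma)$, and $|\eta\phi_\eta|\le K$. The function $\eta\phi_\eta$ belongs to the data $(\eta f,\eta g)$, so \eqref{eq:stability} shows that it tends to zero in measure as $\eta\to0$. Being bounded, it tends to zero in $L^1(\D)$. But $\phi_\eta$ is also a strong solution for the parameters $(\mu,\sigma)$ and the data $(f-\eta\phi_\eta,g)$. This proves density. The other assertions follow from \eqref{eq:stability} and the completeness of $\U$ and $L^1(\Gamma_+)$.
\end{proof}

\section{Properties of the parameter-to-solution map}\label{sec:properties}

For given integrable data, Theorem~\ref{thm:existence}(b) defines $S(\mu,\sigma)=\phi\in\U$ for all parameters satisfying (A2). This is the strong solution whenever there is one. In particular, it is the usual solution if (A3) holds.

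\subsection{Weak continuity}

For nonnegative $b_k,b\in L^1(\R)$ we write $b_k\wstar b$ if $\int_\R b_k\chi\to\int_\R b\chi$ for all $\chi\in C(\overline\R)$. We measure the self-shielding of $b$ at scale $\delta$ by
\begin{align*}
 \Lambda_\delta(b)=\int_\D b\,\min\{1,b^\delta\},\qquad\text{where}\quad b^\delta(r,s)=\int_{-\delta}^\delta b(r+ts)\d t .
\end{align*}
Note that $\Lambda_\delta(b)$ is monotone in $b$ and in $\delta$.

The classical averaging lemmas give compactness of $\Theta\phi_k$ with respect to Lebesgue measure. This does not suffice to pass to the limit in $\sigma_k\Theta\phi_k$ if $\sigma_k$ concentrates, and we use the following lemma instead. Its first step is a truncated form of the energy method for projections of measures; cf.\ Kaufman \cite{Kaufman68}.

\begin{lemma}\label{lem:depth}
Let $b_k,b\in L^1(\R)$ be nonnegative with $b_k\wstar b$. Then the following are equivalent:
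\begin{enumerate}
\item[(a)] $\lim_{\delta\to0}\limsup_{k\to\infty}\Lambda_\delta(b_k)=0$;
\item[(b)] $\tau[b_k-b]^*\to0$ in $L^1(\Gamma_-)$;
\item[(c)] $\tau[b_k]\to\tau[b]$ in measure on $\D$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: (a) implies $Xb_k\to Xb$ in $L^1(\LL)$.}
Fix $\delta>0$ and put
\begin{align*}
 \lambda=\limsup_k\Lambda_\delta(b_k),\qquad \tilde b_k=b_k\one_{\{b_k^\delta\le1\}},\qquad Y_k=X\tilde b_k .
\end{align*}
Then $0\le Y_k\le Xb_k$ and $\int_\LL(Xb_k-Y_k)\le\Lambda_\delta(b_k)$. Choose a continuous function $\zeta:[0,\infty)\to[0,1]$ which vanishes near $0$ and equals $1$ on $[\delta,\infty)$, and define
\begin{align*}
 F[b](y,s)=\iint\zeta(|t-t'|)\,b(y+ts)\,b(y+t's)\d t\d t'\le \big(Xb(y,s)\big)^2 .
\end{align*}
Writing $Y_k^2$ as a double integral and splitting it at $|t-t'|=\delta$, we find
\begin{align}\label{eq:split}
 Y_k^2\le X(\tilde b_kb_k^\delta)+F[b_k],\qquad\int_\LL X(\tilde b_kb_k^\delta)\le\Lambda_\delta(b_k).
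\end{align}
For $w\in C(\LL)$, let $\bar w(r,r')$ be the sum of the values of $w$ on the two oriented lines through $r\ne r'$. Polar coordinates give
\begin{align*}
 \int_\LL wF[b_k]=\frac1{|\mathbb S^{d-1}|}\int_\R\int_\R\frac{\zeta(|r-r'|)\,\bar w(r,r')}{|r-r'|^{d-1}}\,b_k(r)\,b_k(r')\d r\d r',
\end{align*}
and likewise for $b$. The kernel is continuous on $\overline\R\times\overline\R$. Hence $F[b]\in L^1(\LL)$ and $\int_\LL wF[b_k]\to\int_\LL wF[b]$. In particular, $Y_k$ is bounded in $L^2(\LL)$.

We pass to a subsequence which realizes $\limsup_k\|Xb_k-Xb\|_{L^1(\LL)}$ and along which $Y_k\rightharpoonup Y$ in $L^2(\LL)$. Since $\int_\LL wXb_k\to\int_\LL wXb$ for all $w\in C(\LL)$, we have
\begin{align}\label{eq:Y}
 0\le Y\le Xb,\qquad\int_\LL(Xb-Y)\le\lambda .
\end{align}
Let $\theta>0$, and let $w$ be continuous with $0<w\le1/\theta$. From the inequality $2|Y_k-Y|\le w|Y_k-Y|^2+1/w$, weak convergence, and \eqref{eq:split}, we get
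\begin{align*}
 2\limsup_k\|Y_k-Y\|_{L^1(\LL)}\le\frac\lambda\theta+\int_\LL w\,(F[b]-Y^2)+\int_\LL\frac1w .
\end{align*}
By dominated convergence, this inequality extends first to measurable $w\le1/\theta$ with a positive lower bound, and then to $w=\theta^{-1}(1+Xb)^{-1}$. For this weight, the bound $F[b]-Y^2\le2Xb\,(Xb-Y)$ and \eqref{eq:Y} show that the middle term is at most $2\lambda/\theta$. Altogether, the original sequence satisfies
\begin{align*}
 \limsup_k\|Xb_k-Xb\|_{L^1(\LL)}\le2\lambda+\frac{3\lambda}{2\theta}+\frac\theta2\big(|\LL|+\|b\|_{L^1(\R)}\big).
\end{align*}
We let $\delta\to0$, so that $\lambda\to0$, and then $\theta\to0$.

\emph{Step 2: (a) implies (b).}
It suffices to show that every subsequence has a further subsequence satisfying (b). Step~1 applies to $\chi b_k\wstar\chi b$ for each continuous $\chi:\overline\R\to[0,1]$. Take a countable dense family of such functions which contains $\chi=1$. Along a diagonal subsequence, $X(\chi b_k)\to X(\chi b)$ a.e.\ for all members of the family. On almost every line, the measures $b_k(y+ts)\d t$ therefore converge weakly to $b(y+ts)\d t$. The limit has no atoms, so the distribution functions converge uniformly. Thus $\tau[b_k-b]^*\to0$ a.e.\ on $\Gamma_-$. Moreover,
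\begin{align}\label{eq:mass}
 \tau[b_k-b]^*\le\tau[b_k]^*+\tau[b]^*,\qquad \int_{\Gamma_-}\tau[b_k]^*=\int_\R b_k\to\int_\R b=\int_{\Gamma_-}\tau[b]^* .
\end{align}
The generalized dominated convergence theorem yields (b).

\emph{Step 3: (b) and (c) are equivalent.}
Clearly (b) implies (c). Assume (c), and pass to a subsequence which converges a.e.\ on $\D$. On almost every chord, the nondecreasing functions $\tau[b_k]_z$ then converge to $\tau[b]_z$ for a.e.\ $t$, and hence $\liminf_k\tau[b_k]^*\ge\tau[b]^*$. Together with the convergence of the integrals in \eqref{eq:mass}, this gives $\tau[b_k]^*\to\tau[b]^*$ in $L^1(\Gamma_-)$, and a.e.\ along a further subsequence. Now $\tau[b_k]_z$ converges to a continuous limit on a dense set which contains both end points. By monotonicity it converges uniformly, and (b) follows as in Step~2.

\emph{Step 4: (b) implies (a).}
Define, on $\LL$,
\begin{align*}
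 E_k(y,s)=\sup_t\Big|\int_{-\infty}^t(b_k-b)(y+t's)\d t'\Big|,\qquad m_\delta(y,s)=\sup_t b^\delta(y+ts,s).
\end{align*}
Summing over the chords of each line, we see from (b) that $E_k\to0$ in $L^1(\LL)$. Therefore
\begin{align*}
 \limsup_k\Lambda_\delta(b_k)\le\limsup_k\int_\LL(Xb+E_k)\min\{1,m_\delta+2E_k\}=\int_\LL Xb\,\min\{1,m_\delta\}.
\end{align*}
As $\delta\to0$, we have $m_\delta\to0$ on every line with $Xb<\infty$. Dominated convergence gives (a).
\end{proof}

We can now characterize the sequences along which $S$ is continuous.

\begin{theorem}[Weak-to-strong continuity]\label{thm:main}
Let (A1) hold, let $(\mu_k,\sigma_k)$ and $(\mu,\sigma)$ satisfy (A2), and assume that $\mu_k\wstar\mu$ and $\sigma_k\wstar\sigma$. Write $\phi_k=S(\mu_k,\sigma_k)$ and $\phi=S(\mu,\sigma)$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] The functions $a_k=\mu_k+\sigma_k$ satisfy \eqref{eq:NS}.
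\item[(ii)] For all $f\in L^1(\D)$ and $g\in L^1(\Gamma_-)$, we have $\phi_k\to\phi$ in $\U$ and in $L^1(\Gamma_+)$.
\item[(iii)] For $f=0$ and all $g\in L^\infty(\Gamma_-)$, we have $\phi_k\rightharpoonup\phi$ weakly in $L^2(\D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(i) implies (ii).}
The norms $\|\sigma_k\|_{L^1(\R)}$ are bounded, so \eqref{eq:stability} holds uniformly in $k$. By Theorem~\ref{thm:existence}(b) we may therefore assume that $\phi$ is a strong solution. It again suffices to argue along subsequences. Since $\mu_k,\sigma_k\le a_k$, Lemma~\ref{lem:depth}(b) holds for both sequences, and we may assume that $\tau[\mu_k]_z\to\tau[\mu]_z$ and $\tau[\sigma_k]_z\to\tau[\sigma]_z$ uniformly on almost every chord. On such a chord, approximation of $u$ by step functions shows that
\begin{align}\label{eq:stieltjes}
 u_k\to u\ \text{ in }C[0,\ell(z)]\quad\Longrightarrow\quad\int_0^t(\sigma_k)_z\,u_k\to\int_0^t\sigma_z\,u\ \text{ uniformly in }t.
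\end{align}

Given $\eta>0$, choose $v\in C(\overline\R\times\Sp)$ with $\|\sigma(\phi-v)\|_{L^1(\D)}\le\eta$, and set
\begin{align*}
 \psi_k=T_{a_k}(\sigma_k\Theta v+f,g),\qquad\psi=T_a(\sigma\Theta v+f,g).
\end{align*}
Since $\psi-\phi=T_a(\sigma\Theta(v-\phi),0)$, estimate \eqref{eq:Tbound} gives
\begin{align}\label{eq:psiphi}
 \|(\psi-\phi)^*\|_{L^1(\Gamma_-)}\le\eta,\qquad\|\sigma(\psi-\phi)\|_{L^1(\D)}\le\eta .
\end{align}
By \eqref{eq:T} and \eqref{eq:stieltjes}, we have $(\psi_k-\psi)^*\to0$ a.e. A second application of \eqref{eq:stieltjes} shows that the integral of $\sigma_k|\psi_k-v|$ over almost every chord converges to that of $\sigma|\psi-v|$. By \eqref{eq:Tbound}, this integral and $\psi_k^*$ are both bounded by
\begin{align*}
 |g|+\tau[|f|]^*+2\|v\|_{L^\infty(\D)}\,\tau[\sigma_k]^*,
\end{align*}
which converges a.e.\ and in $L^1(\Gamma_-)$. Generalized dominated convergence yields
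\begin{align}\label{eq:psik}
 \|(\psi_k-\psi)^*\|_{L^1(\Gamma_-)}\to0,\qquad\|\sigma_k(\psi_k-v)\|_{L^1(\D)}\to\|\sigma(\psi-v)\|_{L^1(\D)}\le2\eta .
\end{align}
Now $\psi_k$ is a strong solution for the parameters $(\mu_k,\sigma_k)$ with inflow $g$ and source $f+\sigma_k\Theta(v-\psi_k)$. Thus \eqref{eq:stability} applies to $\psi_k-\phi_k$ with $N\le\|\sigma_k(\psi_k-v)\|_{L^1(\D)}$. Combining this with \eqref{eq:psiphi} and \eqref{eq:psik}, we arrive at
\begin{align*}
 \limsup_k\|\phi_k-\phi\|_{L^1(\Gamma_+)}\le3\eta,\qquad\limsup_k\,[\phi_k-\phi]\le7\eta+2\big(\eta\|\sigma\|_{L^1(\R)}\big)^{1/2}.
\end{align*}
As $\eta$ was arbitrary, (ii) follows.

\emph{(ii) implies (iii).}
The functions $\phi_k$ converge in measure, and they are uniformly bounded by Theorem~\ref{thm:existence}(a).

\emph{(iii) implies (i).}
Put $\tau_k=\tau[a_k]$, $\tau=\tau[a]$, and $I(u)=\int_\D e^{-u}$. We first isolate the unscattered particles. Divide $\Sp$ into sets $\Sp_1,\dots,\Sp_m$ of measure $1/m$, and let $\phi_k^j$ and $\phi^j$ be the solutions for $f=0$ and $g=\one_{\Sp_j}(s)$. By Theorem~\ref{thm:existence}(a),
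\begin{align*}
 \phi_k^j\ge\one_{\Sp_j}e^{-\tau_k},\qquad0\le\phi^j=\one_{\Sp_j}e^{-\tau}+T_a(\sigma\Theta\phi^j,0),\qquad\sum\nolimits_j\phi^j\le1 .
\end{align*}
By \eqref{eq:Tbound}, the integral of $T_a(\sigma\Theta\phi^j,0)$ over $\R\times\Sp_j$ is at most $m^{-1}\diam(\R)\int_\R\sigma\Theta\phi^j$. Hence (iii) gives
\begin{align*}
 \limsup_kI(\tau_k)\le\sum_j\int_{\R\times\Sp_j}\phi^j\le I(\tau)+\frac{\diam(\R)}m\|\sigma\|_{L^1(\R)} .
\end{align*}
Letting $m\to\infty$, we obtain
\begin{align}\label{eq:usc}
 \limsup_kI(\tau_k)\le I(\tau).
\end{align}

Next we claim that $\int_\D\tau_ku\to\int_\D\tau u$ for all $u\in C(\overline\R\times\Sp)$. By Fubini's theorem,
\begin{align*}
 \int_\D\tau_ku=\int_\R a_kW,\qquad W(r)=\int_\Sp\int_0^{\ell(r,s)}u(r+ts,s)\d t\d s .
\end{align*}
Fix $r\in\R$. The area formula for the radial projection of $\partial\R$ from $r$ shows that, for a.e.\ $s$, the boundary has a tangent plane at $r+\ell(r,s)s$ which is transversal to $s$. For these directions the ray leaves $\overline\R$ at that point, so $\ell(\cdot,s)$ is continuous at $r$. Thus $W$ is bounded and continuous in $\R$. The claim follows because $a_k\wstar a$ and the limit measure does not charge $\partial\R$.

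The claim also holds for $\bar\tau_k=(\tau_k+\tau)/2$ in place of $\tau_k$. For continuous $u\ge0$, convexity gives $e^{-\bar\tau_k}\ge e^{-u}(1+u-\bar\tau_k)$, so that $\liminf_kI(\bar\tau_k)\ge\int_\D e^{-u}(1+u-\tau)$. Letting $u\to\tau$ a.e.\ and using dominated convergence, we get $\liminf_kI(\bar\tau_k)\ge I(\tau)$. Together with \eqref{eq:usc}, this shows that
\begin{align*}
 \int_\D\big(e^{-\tau_k/2}-e^{-\tau/2}\big)^2=I(\tau_k)+I(\tau)-2I(\bar\tau_k)\to0 .
\end{align*}
So $\tau_k\to\tau$ in measure, and Lemma~\ref{lem:depth} yields (i).
\end{proof}

Weak convergence in any Lebesgue space is a special case. Part (b) of the next result contains \cite[Theorem~3.2]{ES13}.

\begin{corollary}\label{cor:weak}
Let $1\le p,q<\infty$, and let $\mu_k,\sigma_k\ge0$ converge weakly in $L^p(\R)$ to $\mu,\sigma$. Then assertion (ii) of Theorem~\ref{thm:main} holds. Moreover:
\begin{enumerate}
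\item[(a)] If $f=0$ and $g\in L^q(\Gamma_-)$, then $\phi_k\to\phi$ strongly in $L^q(\Gamma_+)$.
\item[(b)] If all $(\mu_k,\sigma_k)$ satisfy (A3), $f\in L^q(\D)$, and $g\in L^q(\Gamma_-)$, then $\phi_k\to\phi$ strongly in $L^q(\D)$ and $L^q(\Gamma_+)$. For $q>1$, also $\phi_k\rightharpoonup\phi$ in $\V^q$.
\end{enumerate}
\end{corollary}
\begin{proof}
The sequence $a_k$ converges weakly in $L^1(\R)$, so it is equi-integrable by the Dunford--Pettis theorem. For every $K>0$,
\begin{align*}
 \Lambda_\delta(a_k)\le\int_{\{a_k>K\}}a_k+K\int_\D a_k^\delta\le\int_{\{a_k>K\}}a_k+2K\delta\|a_k\|_{L^1(\R)} .
\end{align*}
This implies \eqref{eq:NS}. For bounded data, the solutions in (a) and (b) are uniformly bounded and converge in measure, hence in $L^q$. General data are handled by density, since the solution operators are uniformly bounded. In case (a), the map $g\mapsto\phi_k|_{\Gamma_+}$ has norm at most one in $L^1$ and $L^\infty$, and thus in $L^q$. In case (b) we use Theorem~\ref{thm:bounded}, which for $q>1$ also gives weak compactness in $\V^q$.
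\end{proof}

\subsection{The modulus of continuity}

In this subsection $\R$ is convex. We denote by $\F$ the unitary Fourier transform in $r$, put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and write
\begin{align*}
 \|h\|_{-1/2}^2=\int_{\RR^d}\langle\xi\rangle^{-1}|\F h|^2\d\xi,\qquad\tn v_q=\|v\|_{L^q(\D)}+\|v\|_{L^q(\Gamma_+)} .
\end{align*}
The embedding $L^2(\R)\hookrightarrow H^{-1/2}(\RR^d)$ is compact. Under (A3), the norm $\|\cdot\|_{-1/2}$ therefore metrizes weak convergence of the parameters. Recall that $\omega(t)=t\sqrt{\log(e+1/t)}$; with $\omega(0)=0$, this function is increasing.

The first estimate of the next lemma is the averaging lemma of \cite{GLPS88} in dual form. The scattering term leads to a product of two averages, for which we need the borderline case of half a derivative along rays.

\begin{lemma}\label{lem:products}
Let $\R$ be convex, $v\in\V^\infty$, $\psi\in\V^2$, and $h\in L^2(\R)$. Then, with $C=C(\R)$,
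\begin{align}
 \Big|\int_\R h\,\Theta(v\psi)\Big|&\le C\|h\|_{-1/2}\|v\|_{\V^\infty}\|\psi\|_{\V^2},\label{eq:p1}\\
 \Big|\int_\R h\,\Theta v\,\Theta\psi\Big|&\le C\big(1+\|h\|_{L^2(\R)}\big)\,\omega\big(\|h\|_{-1/2}\big)\|v\|_{\V^\infty}\|\psi\|_{\V^2},\label{eq:p2}\\
 \Big|\int_\R h\,\Theta v\,\Theta\psi\Big|&\le C\|h\|_{-1/2}\|v\|_{\V^\infty}\|\psi\|_{\V^\infty}\qquad\text{if }\psi\in\V^\infty.\label{eq:p3}
\end{align}
\end{lemma}
\begin{proof}
Normalize $\|v\|_{\V^\infty}=\|\psi\|_{\V^2}=1$. By convexity, each line contains at most one chord. We continue $v$ and $\psi$ along the line by their values at the ends of the chord, and by zero on lines which miss $\R$. Then we multiply by a fixed smooth cutoff function equal to one on $\R$. The extensions, denoted by the same letters, have fixed compact support, and $v,\A v$ and $\psi,\A\psi$ have norms at most $C$ in $L^\infty(\RR^d\times\Sp)$ and $L^2(\RR^d\times\Sp)$, respectively.

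For $0\le\theta\le1$, let $\HH^\theta$ be the Hilbert space with norm
\begin{align*}
 \|u\|_{\HH^\theta}^2=\int_\Sp\int_{\RR^d}\langle s\cdot\xi\rangle^{2\theta}|\F u(\xi,s)|^2\d\xi\d s .
\end{align*}
By the product rule, multiplication by $v$ is bounded on $\HH^0$ and $\HH^1$. By interpolation it is bounded on $\HH^{1/2}$. Since $d\ge2$, the set $\{s:|s\cdot\xi|\le\lambda\}$ has measure at most $C\lambda/|\xi|$. Consequently
\begin{align*}
 \int_\Sp\langle s\cdot\xi\rangle^{-2}\d s\le\frac C{\langle\xi\rangle},\qquad\int_\Sp\langle s\cdot\xi\rangle^{-1}\d s\le\frac{C\log(e+|\xi|)}{\langle\xi\rangle},
\end{align*}
and the Cauchy--Schwarz inequality in $s$ gives
\begin{align}\label{eq:avg}
 \|\Theta u\|_{H^{1/2}(\RR^d)}\le C\|u\|_{\HH^1},\qquad\int_{\RR^d}\frac{\langle\xi\rangle\,|\F\Theta u|^2}{\log(e+|\xi|)}\d\xi\le C\|u\|_{\HH^{1/2}}^2 .
\end{align}
The first bound with $u=v\psi$ proves \eqref{eq:p1}. It also proves \eqref{eq:p3}, because $H^{1/2}\cap L^\infty$ is an algebra.

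For \eqref{eq:p2}, we regard $\Theta\psi$ as a function of $(r,s)$ and set $u=v\,\Theta\psi$. Then $\Theta u=\Theta v\,\Theta\psi$ and
\begin{align*}
 \|u\|_{\HH^{1/2}}\le C\|\Theta\psi\|_{\HH^{1/2}}\le C\|\Theta\psi\|_{H^{1/2}(\RR^d)}\le C .
\end{align*}
Let $t=\|h\|_{-1/2}>0$. The second bound in \eqref{eq:avg} and the inequality $\log(e+|\xi|)\le\log(e+t^{-2})+t^2|\xi|$ yield
\begin{align*}
 \Big|\int_\R h\,\Theta u\Big|^2\le C\int_{\RR^d}\frac{\log(e+|\xi|)}{\langle\xi\rangle}|\F h|^2\d\xi\le Ct^2\big(\log(e+t^{-2})+\|h\|_{L^2(\R)}^2\big),
\end{align*}
which implies \eqref{eq:p2}.
\end{proof}

\begin{theorem}[Modulus of continuity]\label{thm:modulus}
Let $\R$ be convex, let $(\mu,\sigma)$ and $(\tilde\mu,\tilde\sigma)$ satisfy (A2)--(A3), and let $K=\|f\|_{L^\infty(\D)}+\|g\|_{L^\infty(\Gamma_-)}<\infty$. Then, with $C=C(\R,M)$,
\begin{align}
 \tn{S(\mu,\sigma)-S(\tilde\mu,\tilde\sigma)}_1&\le CK\big(\|\mu-\tilde\mu\|_{-1/2}+\|\sigma-\tilde\sigma\|_{-1/2}\big),\label{eq:mod1}\\
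 \tn{S(\mu,\sigma)-S(\tilde\mu,\tilde\sigma)}_2&\le CK\big(\|\mu-\tilde\mu\|_{-1/2}+\omega(\|\sigma-\tilde\sigma\|_{-1/2})\big).\label{eq:mod2}
\end{align}
\end{theorem}
\begin{proof}
Let $\phi$ and $\tilde\phi$ be the two solutions, and put $w=\phi-\tilde\phi$, $\hat\mu=\mu-\tilde\mu$, and $\hat\sigma=\sigma-\tilde\sigma$. Then
\begin{align}\label{eq:difference}
 \A w+\C(\mu,\sigma)w=-\C(\hat\mu,\hat\sigma)\tilde\phi\quad\text{in }\D,\qquad w=0\quad\text{on }\Gamma_- .
\end{align}
Let $q\in\{1,2\}$ have the conjugate exponent $q'$, and let $f'\in L^{q'}(\D)$ and $g'\in L^{q'}(\Gamma_+)$ have norm at most one. After the substitution $s\mapsto-s$, Theorem~\ref{thm:bounded} and the trace estimate provide a solution of the adjoint problem
\begin{align*}
 -\A\psi+\C(\mu,\sigma)\psi=f'\quad\text{in }\D,\qquad\psi=g'\quad\text{on }\Gamma_+,
\end{align*}
with $\|\psi\|_{\V^{q'}}\le C$. Testing \eqref{eq:difference} with $\psi$ and integrating by parts along chords gives
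\begin{align*}
 \int_\D wf'+\int_{\Gamma_+}wg'=-\int_\R(\hat\mu+\hat\sigma)\,\Theta(\tilde\phi\psi)+\int_\R\hat\sigma\,\Theta\tilde\phi\,\Theta\psi .
\end{align*}
We have $\|\tilde\phi\|_{\V^\infty}\le CK$ and $\|\hat\sigma\|_{L^2(\R)}\le C$. The first term on the right is estimated by \eqref{eq:p1}. For the second we use \eqref{eq:p3} if $q=1$ and \eqref{eq:p2} if $q=2$. Taking the supremum over $f'$ and $g'$ completes the proof.
\end{proof}

For comparison, the Lipschitz estimate of \cite[Theorem~3.3]{ES13} has the same assumptions on the data and parameters, but it involves $L^p$ norms of $\hat\mu$ and $\hat\sigma$ and so gives no decay for oscillating sequences. We show next that neither term in \eqref{eq:mod2} can be improved.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $\R$ be convex, and consider parameters satisfying (A2)--(A3).
\begin{enumerate}
\item[(a)] For $f=0$ and $g=1$, we have $\|\mu-\tilde\mu\|_{-1/2}\le C(\R,M)\,\tn{S(\mu,\sigma)-S(\tilde\mu,\sigma)}_2$.
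\item[(b)] Let $\tilde\omega:(0,\infty)\to(0,\infty)$ satisfy $\tilde\omega(t)/\omega(t)\to0$ as $t\to0$. Then there is $g\in L^\infty(\Gamma_-)$ such that, with $f=0$,
\begin{align*}
 \sup_{\sigma\ne\tilde\sigma}\frac{\|S(0,\sigma)-S(0,\tilde\sigma)\|_{L^2(\D)}}{\tilde\omega(\|\sigma-\tilde\sigma\|_{-1/2})}=\infty .
\end{align*}
The same statement holds with $L^2(\Gamma_+)$ in place of $L^2(\D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{thm:existence}(a), $e^{-2M\diam(\R)}\le\tilde\phi\le1$, and so $\A\tilde\phi$ is bounded as well. From \eqref{eq:difference} with $\hat\sigma=0$ we get
\begin{align*}
 -\hat\mu=\A(w/\tilde\phi)+w\,\A\tilde\phi/\tilde\phi^2+\big(\C(\mu,\sigma)w\big)/\tilde\phi .
\end{align*}
Integration along chords gives $\|X\hat\mu\|_{L^2(\LL)}\le C\tn w_2$. By the Fourier slice theorem, $\|X\hat\mu\|_{L^2(\LL)}^2=c_d\int|\xi|^{-1}|\F\hat\mu|^2\d\xi\ge c_d\|\hat\mu\|_{-1/2}^2$.

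(b) We construct a thin oscillating layer which is in resonance with the incoming particles, and observe it at grazing angles. After a translation, $(-2L,2L)^d\subset\R$ for some $L>0$. For small $\eps>0$, let $Q=(-L,L)^{d-1}\times(-\eps/2,\eps/2)$ and
\begin{align*}
 \sigma_\pm(r)=\frac M2\one_Q(r)\Big(1\pm\cos\frac{r_1}\eps\Big),\qquad\phi_0(r,s)=\one_{\{s_d>1/2\}}\cos\frac{r_1-r_ds_1/s_d}\eps .
\end{align*}
All constants below are independent of $\eps$.

The difference $h=\sigma_+-\sigma_-$ satisfies $\|h\|_{L^2}\le C\eps^{1/2}$. Integration by parts gives $|\int_{-L}^L\cos(t/\eps)u(t)\d t|\le C\eps\|u\|_{H^1(\RR)}$. By the Cauchy--Schwarz inequality in the remaining variables, this implies $\|h\|_{H^{-1}(\RR^d)}\le C\eps^{3/2}$. Hence
\begin{align}\label{eq:teps}
 0<t_\eps:=\|h\|_{-1/2}\le\|h\|_{L^2}^{1/2}\|h\|_{H^{-1}}^{1/2}\le C\eps .
\end{align}

We have $\A\phi_0=0$. The symmetry $s_1\mapsto-s_1$ shows that
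\begin{align*}
 \Theta\phi_0(r)=\cos(r_1/\eps)\,G(r_d/\eps),\qquad G(u)=\int_{\{s_d>1/2\}}\cos(us_1/s_d)\d s,
\end{align*}
and $G(u)\ge c_0>0$ for $|u|\le1/2$. Let $\phi_\pm=S(0,\sigma_\pm)$ for $f=0$ and $g=\phi_0|_{\Gamma_-}$. Then $|\phi_\pm|\le1$, so $|\A(\phi_\pm-\phi_0)|\le2M\one_Q$ and
\begin{align*}
 |\phi_\pm-\phi_0|\le2M\min\{\diam(\R),\eps/|s_d|\}.
\end{align*}
Averaging over $s$ gives $|\Theta\phi_\pm-\Theta\phi_0|\le C\eps\log(1/\eps)\le C\sqrt\eps$. For directions in
\begin{align*}
 \Sp_\eps=\{s\in\Sp:s_1\ge1/2,\ \sqrt\eps\le s_d\le1/8\}
\end{align*}
we have $\phi_0=0$, and thus $|\phi_\pm|\le2M\sqrt\eps$. Inserting these bounds into $\A\phi_\pm=\sigma_\pm(\Theta\phi_\pm-\phi_\pm)$, we find that $w=\phi_+-\phi_-$ satisfies
\begin{align}\label{eq:resonance}
 \A w\ge\one_Q\big(Mc_0\cos^2(r_1/\eps)-C\sqrt\eps\big)\qquad\text{a.e. in }\R\times\Sp_\eps .
\end{align}

Consider the lines $t\mapsto(x,0)+ts$ with $s\in\Sp_\eps$ and $x\in(-L/2,L/2)^{d-1}$. If $\sqrt\eps<L$, such a line lies in $Q$ exactly for $|t|<\eps/(2s_d)$, and $\eps/(2s_d)<L/2$. Along this segment, $r_1/\eps$ runs through an interval of length $s_1/s_d\ge4$, on which the mean of $\cos^2$ is at least $3/8$. Since $w=0$ on $\Gamma_-$, it follows from \eqref{eq:resonance} that, for small $\eps$ and on almost every such line,
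\begin{align*}
 w\ge c\,\eps/s_d\qquad\text{from }t=L/2\text{ up to the end of the chord.}
\end{align*}
This part of the chord has length at least $L/2$. For fixed $s$, the lines under consideration have measure $L^{d-1}s_d$. Therefore
\begin{align*}
 \min\big\{\|w\|_{L^2(\D)}^2,\|w\|_{L^2(\Gamma_+)}^2\big\}\ge c\,\eps^2\int_{\Sp_\eps}\frac{{\rm d}s}{s_d}\ge c'\eps^2\log(1/\eps)\ge c''\omega(t_\eps)^2,
\end{align*}
where the last step uses \eqref{eq:teps}.

The bounded linear operators $g\mapsto(S(0,\sigma_+)-S(0,\sigma_-))/\tilde\omega(t_\eps)$, from $L^\infty(\Gamma_-)$ to either of the two $L^2$ spaces, thus have norms which tend to infinity as $\eps\to0$. The uniform boundedness principle provides the required $g$.
\end{proof}

\section{The optimal control problem}\label{sec:OC}

We return to the functional \eqref{eq:tikhonov}. Throughout this section, $1<p<\infty$, $1\le q<\infty$, $\alpha>0$, $\mu_0,\sigma_0\in L^p(\R)$, and $f$, $g$, and $\md$ belong to the respective $L^q$ spaces.

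\subsection{Existence and stability of minimizers}

We minimize $J$ over the cone
\begin{align*}
 D(S)=\{(\mu,\sigma)\in L^p(\R)\times L^p(\R):\mu,\sigma\ge0\},
\end{align*}
allowing the value $+\infty$. With Corollary~\ref{cor:weak} at hand, the standard argument \cite{EKN89} no longer requires upper bounds on the parameters.

\begin{corollary}
The functional $J$ attains its minimum on $D(S)$. If $\md_k\to\md$ in $L^q(\partial\R)$, then every sequence of minimizers for the data $\md_k$ has a subsequence which converges strongly in $L^p(\R)\times L^p(\R)$ to a minimizer for $\md$.
\end{corollary}
\begin{proof}
We have $J(0,0)<\infty$. A minimizing sequence is therefore bounded, and along a subsequence $x_k\rightharpoonup x\in D(S)$. By Corollary~\ref{cor:weak}, $BS(x_k)\to BS(x)$ in $L^1(\partial\R)$. Fatou's lemma and the weak lower semicontinuity of norms show that $x$ is a minimizer.

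Now let $x_k$ minimize the functional $J_k$ with data $\md_k$. In the same way we find a subsequence with $x_k\rightharpoonup x$ and
\begin{align*}
 J(x)\le\liminf_kJ_k(x_k)\le\limsup_kJ_k(x_k)\le\lim_kJ_k(y)=J(y)\qquad\text{for all }y\in D(S).
\end{align*}
So $x$ is a minimizer, and $J_k(x_k)\to J(x)$. Each of the three terms of the functional is lower semicontinuous along the sequence, so each of them converges. Uniform convexity of $L^p$ gives strong convergence.
\end{proof}

\subsection{Approximation by piecewise constant parameters}

Theorem~\ref{thm:modulus} gives discretization error bounds which need neither regularity of the minimizers nor a source condition.

\begin{corollary}
Let $\R$ be convex, $f$ and $g$ bounded, and $\mu_0$ and $\sigma_0$ constant. Let $D_M$ be the set of parameters satisfying (A2)--(A3), and let $D_{M,h}\subset D_M$ consist of those which are piecewise constant on a given finite partition of $\R$ into convex cells of diameter at most $h\le1$. Then, with $C$ independent of the partition,
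\begin{align*}
 0\le\inf_{D_{M,h}}J-\inf_{D_M}J\le\begin{cases}C\sqrt h&\text{if }q=1,\\ C\sqrt{h\log(e+1/h)}&\text{if }q=2.\end{cases}
\end{align*}
\end{corollary}
\begin{proof}
Let $\Pi$ denote averaging over the cells. It maps $D_M$ to $D_{M,h}$ and, by Jensen's inequality, does not increase the penalty terms. The Poincar\'e inequality on convex sets gives $\|\mu-\Pi\mu\|_{H^{-1}(\RR^d)}\le Ch\|\mu\|_{L^2(\R)}$. Hence $\|\mu-\Pi\mu\|_{-1/2}\le C\sqrt h$ on $D_M$, and the same holds for $\sigma$. The residual is bounded on $D_M$, so the assertion follows from \eqref{eq:mod1} and \eqref{eq:mod2}.
\end{proof}

\section{Examples}\label{sec:examples}

We test the criterion \eqref{eq:NS} on two families with $a_k\wstar1$. In both cases $\mu_k=\vartheta a_k$ and $\sigma_k=(1-\vartheta)a_k$ for a fixed $\vartheta\in[0,1]$.

\subsection{Thin layers}
Let $a_k(r)=h_k(kr_1)$ in $\R$, where the $h_k\ge0$ are arbitrary $1$-periodic functions with mean one. Then $a_k^\delta\le2\delta+1/(k|s_1|)$, so $\limsup_k\Lambda_\delta(a_k)\le2\delta|\R|$. The solutions therefore converge to $S(\vartheta,1-\vartheta)$, however thin and dense the layers are. This includes sequences with $a_k\to0$ in measure, which have no weakly convergent subsequence in $L^1(\R)$.

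\subsection{Small grains}
Take the balls of radius $\rho_k\le1/(4k)$ with centers in $k^{-1}\mathbb Z^d$ which are contained in $\R$. Let $a_k$ be constant with mass $k^{-d}$ on each ball, and zero elsewhere. The optical thickness of one ball is comparable to $\kappa_k=k^{-d}\rho_k^{1-d}$. For fixed $\delta$ and large $k$,
\begin{align*}
 c\min\{1,\kappa_k\}\le\Lambda_\delta(a_k)\le C\iint_{|r-r'|<\delta}\frac{a_k(r)a_k(r')}{|r-r'|^{d-1}}\d r\d r'\le C\Big(\kappa_k+\delta+\frac1k\Big).
\end{align*}
For the lower bound, note that $a_k^\delta\ge c\kappa_k$ on the concentric balls of radius $\rho_k/2$. In the upper bound, pairs of points in the same ball contribute at most $C\kappa_k$. The other pairs contribute at most $Ck^{-1}\sum|j|^{1-d}$, where $j\in\mathbb Z^d$ and $0<|j|\le k\delta+1$.

By Theorem~\ref{thm:main}, the solutions converge to $S(\vartheta,1-\vartheta)$ for all data if and only if $\rho_kk^{d/(d-1)}\to\infty$. The threshold is the Boltzmann--Grad scaling, which is studied for absorbing holes in the plane in \cite{BCG10}. In particular, weak convergence in $L^1$ cannot be replaced in Corollary~\ref{cor:weak} by convergence in the sense of measures alone.

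\section{Conclusions}

For integrable rates which converge in the sense of measures to integrable limits, self-shielding is the only obstruction to convergence of the solutions of the radiative transfer equation. It is excluded by weak convergence in $L^1$, so Tikhonov regularization in $L^p$, $1<p<\infty$, needs no upper bounds on the parameters. For bounded parameters and data in a convex domain, the parameter-to-solution map is Lipschitz continuous from $H^{-1/2}$ to $L^1$, and its optimal modulus of continuity into $L^2$ is $t\sqrt{\log(e+1/t)}$. Our example for the logarithm uses rough inflow data and resolves the directions of the particles. We have not determined whether the logarithm persists for smooth inflow data or for the averaged outflow $B\phi$, nor whether convexity can be dropped in Theorem~\ref{thm:modulus}.

\end{document}
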